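# On-Policy $Q(\sigma)$: An Exact Stability Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-step algorithm $Q(\sigma)$ moves between Tree-backup ($\sigma=0$) and Sarsa ($\sigma=1$) by varying its degree of sampling. We ask how much sampling it needs in order to be stable on-policy with linear function approximation. We answer this exactly, for every backup length and discount factor, for policies whose action probabilities are the same in every state up to order. This class includes the $\epsilon$-greedy policies. Stability for all backup lengths at once is equivalent to one inequality that is linear in $\sigma$, and the same inequality decides whether $\epsilon$-greedy control stays bounded. With three actions, $\epsilon=0.1$ and $\gamma=0.99$, it requires $\sigma$ to be at least about $0.85$. Without discounting, every multi-step instance with $\sigma<1$ can diverge on-policy unless the policy is equiprobable. We also show that an intermediate $\sigma$ can diverge on a task where Sarsa and Tree-backup both converge.

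## The Landscape of On-Policy Stability

Temporal-difference (TD) methods with linear function approximation can diverge when they learn off-policy. On-policy learning is usually regarded as the safe case: linear TD($\lambda$) converges (Tsitsiklis and Van Roy 1997), and linear one-step Sarsa stays bounded when its policy changes between episodes (Gordon 2001).

$Q(\sigma)$ was proposed by Sutton and Barto (2018) and studied by De Asis et al. (2018). It contains multi-step Sarsa and Tree-backup (Precup, Sutton, and Singh 2000) as its two extremes. De Asis et al. ran it on-policy, including with linear function approximation, and obtained their best results by decreasing $\sigma$ towards zero. They interpreted $\sigma$ as controlling a trade-off between bias and variance. This leaves open whether lowering $\sigma$ can also cost stability.

Later analyses give little reason to expect that it can. Daley and Chan (2022) showed that the expected one-step update does not depend on $\sigma$. Touati et al. (2018) showed that linear Tree-backup can diverge, but their example is off-policy. Yang et al. (2019) studied a variant of $Q(\sigma)$ whose trace decays at a constant rate, and found it stable on-policy for every $\sigma$.

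The closest earlier result is a counterexample of Yu, reported by Ghiassian, Rafiee, and Sutton (2017), in which on-policy TD($\lambda$) diverges when $\lambda$ is set to 0 in one state and 1 in another (see also Chelu et al. 2022). The same imbalance between bootstrapping and updating drives our examples. In $Q(\sigma)$, however, the decay cannot be assigned freely. It is a function of the probability of the sampled action, and under an $\epsilon$-greedy policy it has the same distribution in every state.

In this paper we show that this randomness alone can cause divergence, and we determine exactly when it does. To our knowledge, these are the first on-policy counterexamples for Tree-backup and $Q(\sigma)$, and the first necessary and sufficient condition on their parameters for stability on all tasks.

## MDPs and Linear $Q(\sigma)$

Fix a vector $\nu$ of positive action probabilities. A policy $\pi$ has *profile* $\nu$ if $\pi(\cdot|s)$ is a permutation of $\nu$ in every state $s$. For a given $\epsilon>0$, all $\epsilon$-greedy policies have the same profile when ties go to the lowest-numbered action.

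A *task* is a finite episodic Markov decision process (MDP) with bounded rewards, together with features $\phi(s,a)$ that span $\mathbb R^d$. We assume that every state is reachable and that episodes end with probability 1. The episode length $T$ then has a geometric tail. The discount factor is $\gamma\in(0,1]$. For convenience, actions continue to be drawn from $\nu$ after termination, with zero rewards and zero features.

Let $Q(s,a)=\theta^\top\phi(s,a)$ and $V_t=\sum_a\pi(a|S_t)Q(S_t,a)$. On-policy $n$-step $Q(\sigma)$ is defined by

$$
\begin{aligned}
\delta^\sigma_t&=R_{t+1}+\gamma[\sigma Q(S_{t+1},A_{t+1})+(1-\sigma)V_{t+1}]-Q(S_t,A_t),\\
c_t&=\sigma+(1-\sigma)\pi(A_t|S_t),\\
G_{t:t+n}&=Q(S_t,A_t)+\sum_{k=0}^{n-1}\gamma^kc_{t+1}\cdots c_{t+k}\,\delta^\sigma_{t+k},\\
\theta&\leftarrow\theta+\alpha[G_{t:t+n}-Q(S_t,A_t)]\phi(S_t,A_t).
\end{aligned}
$$

The estimates in a backup may use the current weights, or weights from the same episode that are at most $n$ updates old. The second option covers the stored TD errors of De Asis et al. Episode $k$ starts from weights $\theta_k$ and uses a deterministic step size $\alpha_k>0$, where $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.

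If the weights are held at $\theta$, the expected sum of the updates in an episode has the form $\alpha(b-M\theta)$. Write $x_t=\theta^\top\phi(S_t,A_t)$. Given the history up to $A_t$, the error $\delta_t^\sigma$ has the same expectation as $R_{t+1}+\gamma x_{t+1}-x_t$. Hence

$$
\theta^\top M\theta=B(x):=\sum_{t\ge0}\sum_{k=0}^{n-1}\gamma^k\,\mathbb E\big[x_t\,c_{t+1}\cdots c_{t+k}\,(x_{t+k}-\gamma x_{t+k+1})\big].\tag{1}
$$

We call $M$ positive definite if (1) is positive for all $\theta\ne0$. A standard argument, given in the appendix, connects $M$ to the algorithm.

**Lemma 1.** *The following hold with probability 1.*

1. *If the policy is fixed and $M$ is positive definite, then $\theta_k\to M^{-1}b$.*
2. *Suppose $M$ is positive definite for every policy with profile $\nu$. If each episode uses such a policy, chosen in any way from the past, then $\theta_k$ is bounded.*
3. *Suppose the policy is fixed, $d=1$, the rewards are zero and $M<0$. If $\theta_0\neq0$ and $\sup_k\alpha_k$ is small enough, then the weight never changes sign and $|\theta_k|\to\infty$.*

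We use *diverges* for the conclusion of part 3. We call $Q(\sigma)$ *safe* at $(n,\sigma,\gamma,\nu)$ if its weights converge with probability 1 on every task, under every fixed policy with profile $\nu$.

## The Stability Criterion

The coefficients $c_t$ are independent copies of a random variable $c$ that equals $\sigma+(1-\sigma)\nu_a$ with probability $\nu_a$. Only two of its moments matter. Let

$$
m_1=\mathbb E c,\qquad m_2=\mathbb Ec^2,\qquad v=m_2-m_1^2,
$$

$$
\beta=\gamma\sqrt{m_2},\qquad \eta=\frac{\gamma m_1}{\sqrt{m_2}},\qquad \tau=\gamma\sqrt{\frac v{m_2}}.
$$

Then $0<\beta\le\eta\le1$ and $\eta^2+\tau^2=\gamma^2$. The variance $v$ is zero exactly when $\sigma=1$ or the policy is equiprobable. If $v>0$, then $\eta<1$.

Write $\oint$ for the average over the unit circle $|z|=1$, and define

$$
p(z)=\sum_{k=0}^{n-1}(\beta z)^k,\qquad f_\mu(z)=\operatorname{Re}[(1-\eta z)p(z)]-\mu|p(z)|^2 .
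$$

We will see that $f_\mu\ge0$ on the circle when $0\le\mu\le\bar\mu:=(1-\eta)/p(1)$. The critical value $\tau_n\ge0$ is given by

$$
\tau_n^2=\max_{0\le\mu\le\bar\mu}4\mu\,\kappa(\mu),\qquad \kappa(\mu)=\exp\oint\log f_\mu.\tag{2}
$$

**Theorem 1.** *On-policy $n$-step $Q(\sigma)$ is safe if and only if $\tau\le\tau_n$. More precisely:*

1. *If $\tau\le\tau_n$, then $M$ is positive definite for every task and every policy with profile $\nu$.*
2. *If $\tau>\tau_n$, then $Q(\sigma)$ diverges on a deterministic task with one feature and episodes of fixed length.*

The proofs of this theorem and those below are in the appendix. The idea is to split the passage of one time step into a part along the coefficient $c_t$ and an orthogonal part of size $\tau$. This turns (1) into a sum of squares when $\tau\le\tau_n$, and it identifies the worst feature when $\tau>\tau_n$.

Equation (2) reduces a question about all MDPs and all features to a maximization over one scalar. Its value is closely tracked by the elementary quantity

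$$
I_n=\gamma^4v\sum_{k=0}^{n-2}(\gamma^2m_2)^k .
$$

**Theorem 2.** *$Q(\sigma)$ is safe if $n=1$ or $v=0$. Otherwise:*

1. *It is safe if $I_n\le1-\gamma^2$.*
2. *It is unsafe if $I_n>K_n(1-\gamma^2)$, for an explicit factor $K_n\le3$ that tends to 1 as $n\to\infty$.*

The two bounds meet as $n$ grows, which gives an exact condition in closed form. Let $d_j=\sum_a\nu_a(1-\nu_a)^j$.

**Corollary 1.** *$Q(\sigma)$ is safe for every backup length if and only if*

$$
\gamma(1-\sigma)\big(\sqrt{d_2}-\gamma d_1\big)\le1-\gamma^2.\tag{3}
$$

*If (3) fails, it is unsafe for all large $n$. If $\gamma=1$ and $n\ge2$, it is safe if and only if $\sigma=1$ or the policy is equiprobable.*

For three actions and $\epsilon=0.1$, the profile is $(14/15,1/30,1/30)$, and (3) gives the following rounded thresholds.

| $\gamma$ | up to 0.932 | 0.95 | 0.99 | 0.999 | 1 |
|---|---|---|---|---|---|
| Least $\sigma$ that is safe for all $n$ | 0 | 0.253 | 0.848 | 0.985 | 1 |

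The same threshold governs control. As in Gordon (2001), we hold the policy fixed within each episode. By *$\epsilon$-greedy control* we mean that episode $k$ uses the $\epsilon$-greedy policy for $\theta_k$.

**Theorem 3.** *Let $\nu$ be the $\epsilon$-greedy profile.*

1. *If $\tau\le\tau_n$, then $\epsilon$-greedy control with $n$-step $Q(\sigma)$ has bounded weights with probability 1 on every task. Under (3), this holds for every $n$.*
2. *If (3) fails, there is a task with one feature on which, for all large $n$, $\epsilon$-greedy control diverges from every $\theta_0<0$.*

## Examples

Both tasks in this section have $\gamma=1$, zero rewards and one feature. After each step the episode continues with probability $\zeta$, independently of everything else. If $x_t$ denotes the stationary feature sequence without termination, then (1) becomes

$$
(1-\zeta)M=\sum_{k=0}^{n-1}\zeta^k\,\mathbb E[x_0c_1\cdots c_k(x_k-\zeta x_{k+1})].\tag{4}
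$$

### One-State Loop

Suppose there is a single nonterminal state, so that the feature depends only on the action. By independence of the actions, (4) equals

$$
\operatorname{Var}\phi+\zeta\,\mathbb E\phi\,\operatorname{Cov}(c,\phi)\sum_{k=0}^{n-2}(\zeta m_1)^k+(1-\zeta)(\mathbb E\phi)^2\sum_{k=0}^{n-1}(\zeta m_1)^k .
$$

Take three actions with features $1,2,2$, and let $\epsilon=0.1$, $n=4$ and $\zeta=0.998$. When $\theta<0$ the first action is greedy, and

$$
\mathbb E\phi=\tfrac{16}{15},\quad \operatorname{Var}\phi=\tfrac{14}{225},\quad \operatorname{Cov}(c,\phi)=-0.9(1-\sigma)\tfrac{14}{225},\quad m_1=1-\tfrac{19}{150}(1-\sigma).
$$

This gives $M\approx35.6$ for Sarsa, $M\approx-6.6$ for $Q(0.5)$, and $M\approx-43.6$ for Tree-backup. By Lemma 1, a negative weight stays negative, so the greedy action never changes. Control with $Q(0.5)$ or Tree-backup therefore diverges.

These values of $n$, $\epsilon$ and $\gamma$ are the ones De Asis et al. used for $Q(0.5)$ in their mountain cliff experiment, although their environment and features were different.

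### Action-Memory Task

On a given task, stability need not be monotone in $\sigma$. If the state records the last $n-1$ actions, any pattern can occur.

**Theorem 4.** *Let $\gamma=1$ and $n\ge2$, and suppose $\nu$ is not equiprobable. Choose $n-1$ distinct values of $\sigma$ in $[0,1)$, and label each one "converges" or "diverges". There is a task with one feature, and a fixed policy with profile $\nu$, on which $n$-step $Q(\sigma)$ behaves as labelled.*

Sarsa converges on every task. Thus, already for $n=3$, there is a task on which Sarsa and Tree-backup converge while $Q(0.5)$ diverges.

## Discussion

When $\sigma<1$, an unlikely action cuts short the backups that pass through it. Several earlier updates then bootstrap from the estimate at that step, while the estimate itself is updated only once. Our criterion says how much of this imbalance discounting can absorb.

The relevant quantity is the variance of $c_t$, which has no effect when $n=1$ and vanishes under an equiprobable policy. This is why neither a one-step analysis nor a random-walk experiment reveals the problem.

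It also suggests a simple repair for on-policy use. If $\pi(A_t|S_t)$ is replaced by $\sum_a\pi(a|S_t)^2$ in the definition of $c_t$, the mean decay is unchanged and the variance is zero. The case $v=0$ of our proof then gives convergence for every $n$, $\sigma$ and $\gamma$.

## Conclusions

We have determined when on-policy $n$-step $Q(\sigma)$ converges with all linear features, for every policy profile. The degree of sampling is a stability parameter, and for any policy that is not equiprobable, the amount required tends to full sampling as $\gamma\to1$.

Our convergence results do not cover profiles that vary with the state, such as softmax policies, or policies that change within an episode. For control, we proved that the threshold is exact over all backup lengths, but not for each length separately. These cases remain open.

## Appendix

### Proof of Lemma 1

Below, $C$ denotes constants that depend only on the task and on $n$. Each update is affine in the weights that it uses, with coefficients of size at most $C\alpha_k$. During episode $k$, the weights therefore stay within $C\alpha_kTe^{C\alpha_kT}(1+|\theta_k|)$ of $\theta_k$. It follows that

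$$
\theta_{k+1}=\theta_k+\alpha_k(\hat b_k-\hat M_k\theta_k)+\alpha_k^2r_k,\qquad |r_k|\le CT^2e^{C\alpha_kT}(1+|\theta_k|).\tag{5}
$$

Here $\hat b_k$ and $\hat M_k$ have norm at most $CT$, and their conditional means are $b$ and $M$. Since $T$ has a geometric tail, $T^2e^{C\alpha_kT}$ has bounded second moment for large $k$.

For parts 1 and 2, choose $\lambda>0$ with $\theta^\top M\theta\ge\lambda|\theta|^2$ for each of the finitely many policies involved. In part 1, let $L(\theta)=|\theta-M^{-1}b|^2$. In part 2, let $L(\theta)$ be the squared distance to the ball about 0 of radius $\max_\pi|b|/\lambda$.

In both cases $\nabla L$ is Lipschitz, $\nabla L^\top(b-M\theta)\le-2\lambda L$, and $|\theta|^2\le C(1+L)$. For large $k$, (5) then gives

$$
\mathbb E[L(\theta_{k+1})\mid\text{past}]\le(1+C\alpha_k^2)L(\theta_k)-2\lambda\alpha_kL(\theta_k)+C\alpha_k^2 .
$$

By the theorem of Robbins and Siegmund (1971), this inequality and $\sum_k\alpha_k^2<\infty$ imply that, with probability 1, $L(\theta_k)$ converges and $\sum_k\alpha_kL(\theta_k)<\infty$. Hence $L(\theta_k)\to0$.

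For part 3, each update is at most $C\alpha_k$ times the largest of the last $n+1$ weights in absolute value. If $2^nC\alpha_k\le1/2$, induction shows that each update changes the weight by at most half its size. The sign is therefore preserved.

By linearity, $\theta_{k+1}=(1+Y_k)\theta_k$, where the $Y_k$ are independent. By (5), $\mathbb EY_k=-\alpha_kM+O(\alpha_k^2)$ and $\mathbb EY_k^2=O(\alpha_k^2)$. Thus $\sum_k(Y_k+\alpha_kM)$ and $\sum_kY_k^2$ converge with probability 1, and

$$
\log|\theta_k|=-M\sum_{j<k}\alpha_j+O(1)\to\infty.\qquad\blacksquare
$$

### Proof of Theorem 1

We use the Fejér–Riesz theorem with Szegő's formula for the constant (Grenander and Szegő 1958). It states that a nonzero, even, nonnegative trigonometric polynomial $f$ equals $\kappa|h|^2$, where $\kappa=\exp\oint\log f$ and $h$ is a real polynomial with $h(0)=1$ and no zeros in the open unit disc. Our argument is in the spirit of the noncommutative factorizations of Popescu (1995) and McCullough (2001), but it needs only this scalar theorem.

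**The maximizer in (2).** We have

$$
(1-\eta z)p(z)=1-(\eta-\beta)\sum_{k=1}^{n-1}\beta^{k-1}z^k-\eta\beta^{n-1}z^n .
$$

So for $\mu\ge0$, all nonconstant Fourier coefficients of $f_\mu$ are nonpositive, and the $n$th is nonzero. In particular,

$$
f_\mu\ge f_\mu(1)=p(1)^2(\bar\mu-\mu).
$$

Suppose $v>0$, so that $\bar\mu>0$. The function $J(\mu)=\mu\oint|p|^2/f_\mu$ is continuous and increasing on $[0,\bar\mu)$, with $J(0)=0$. It tends to infinity at $\bar\mu$, because $f_{\bar\mu}$ is smooth and vanishes at $z=1$, while $p(1)>0$.

The derivative of $\log(\mu\kappa(\mu))$ is $(1-J(\mu))/\mu$, and $\kappa$ is nonincreasing on $[0,\bar\mu]$. The maximum in (2) is therefore attained at the point $\mu\in(0,\bar\mu)$ where

$$
\mu\oint|p|^2/f_\mu=1.\tag{6}
$$

Fix this $\mu$ and write $f=f_\mu=\kappa|h|^2$. Then $\tau_n^2=4\mu\kappa$, and $h$ has no zeros in the closed disc.

**Two isometries.** Let $\mathcal H$ be the real Hilbert space of sequences $(x_t)_{t\ge0}$ in which $x_t$ is a function of the history up to $A_t$, with inner product $\langle x,y\rangle=\sum_t\mathbb E[x_ty_t]$. With $x_{-1}=0$, define

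$$
(Ux)_t=\frac{c_t}{\sqrt{m_2}}\,x_{t-1},\qquad (Wx)_t=\frac{m_2-m_1c_t}{\sqrt{m_2v}}\,x_{t-1}.
$$

The profile is the same in every state, so $c_t$ is independent of the history up to $A_{t-1}$. The two multipliers have second moment 1, and their product has mean 0. Hence

$$
U^*U=W^*W=I,\qquad U^*W=0 .
$$

Moreover, $(\beta Ux)_t=\gamma c_tx_{t-1}$ and $(\eta Ux+\tau Wx)_t=\gamma x_{t-1}$. With $e=p(U)x$, equation (1) becomes

$$
B(x)=\sum_t\mathbb E[e_t(x_t-\gamma x_{t+1})]=\langle x,(I-\eta U-\tau W)e\rangle .\tag{7}
$$

Because $\langle U^ix,U^jx\rangle=\langle x,U^{|i-j|}x\rangle$, the identity $\operatorname{Re}[(1-\eta z)p]=\kappa|h|^2+\mu|p|^2$ implies

$$
\langle x,(I-\eta U)e\rangle=\kappa\|h(U)x\|^2+\mu\|e\|^2 .
$$

Also $\langle h(U)x,We\rangle=\langle x,We\rangle$, since $h(0)=1$ and $U^*W=0$. For every real $\lambda$ we obtain

$$
B(x)=\kappa\|h(U)x-\lambda We\|^2+(\mu-\kappa\lambda^2)\|e\|^2+(2\kappa\lambda-\tau)\langle x,We\rangle.\tag{8}
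$$

**Part 1.** Take $\lambda=\tau/(2\kappa)$. The last term of (8) vanishes, and the middle term is nonnegative because $\tau^2\le4\mu\kappa$.

If $\theta\ne0$, then $x\ne0$. At the first time $t$ for which $x_t$ is not almost surely zero, $(h(U)x-\lambda We)_t=x_t$. The first term of (8) is therefore positive.

If $v=0$, then $\tau=0$ and $W$ is not needed. Factoring $f_0=\kappa|h|^2$ gives $B(x)=\kappa\|h(U)x\|^2>0$ in the same way. In both cases Lemma 1 gives convergence.

**Part 2.** Here $v>0$. Work with an infinite sequence of independent actions drawn from $\nu$. Take $\lambda=\sqrt{\mu/\kappa}$, so that $2\kappa\lambda=\tau_n$, and let

$$
\Lambda=\lambda W\,p(U)\,h(U)^{-1}.
$$

The inverse exists because the Taylor coefficients of $1/h$ are absolutely summable.

If $U^*y=0$, the vectors $U^jy$ are orthogonal and have equal norms. By Parseval's identity and (6),

$$
\|\Lambda y\|^2=\lambda^2\|y\|^2\oint|p/h|^2=\|y\|^2 .
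$$

Also $U^*\Lambda=0$, so $\Lambda$ maps $\ker U^*$ isometrically into itself. The unit vector $w=(1,0,0,\dots)$ lies in $\ker U^*$ and is orthogonal to the range of $\Lambda$. Therefore $w,\Lambda w,\Lambda^2w,\dots$ are orthonormal.

For $0<r<1$, let $y=\sum_{j\ge0}r^j\Lambda^jw$ and $x=h(U)^{-1}y$. Then $\lambda We=\Lambda y$, and

$$
\|y-\Lambda y\|^2=\frac2{1+r},\qquad \lambda\langle x,We\rangle=\langle y,\Lambda y\rangle=\frac r{1-r^2}.
$$

By (8),

$$
B(x)=\frac{2\kappa}{1+r}-\frac{(\tau-\tau_n)\,r}{\lambda(1-r^2)},
$$

which is negative for $r$ close to 1. Since $B$ is continuous on $\mathcal H$, it stays negative if we set $x_t=0$ for all $t\ge H$, with $H$ large.

Now take the task whose state is the list of actions taken so far and whose episodes last $H$ steps. Give it zero rewards, the policy $\pi(a|s)=\nu_a$, and the feature $\phi(S_t,A_t)=x_t$. Then $M=B(x)<0$, and Lemma 1 gives divergence. $\blacksquare$

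### Proof of Theorem 2

The case $v=0$ follows from Theorem 1. Assume $v>0$, and keep $\mu,\kappa,f,h$ as above. Let

$$
N_1=\sum_{k=1}^{n-1}\beta^k,\qquad N_2=\sum_{k=1}^{n-1}\beta^{2k},\qquad \tilde\beta=\frac{N_1}{1+N_1}.
$$

We will prove

$$
\frac{1-\eta^2}{1+N_2}\le\tau_n^2\le(1-\eta^2)(1-\tilde\beta^2).\tag{9}
$$

To see that this suffices, note that $I_n=\tau^2N_2$ and $1-\eta^2=1-\gamma^2+\tau^2$. The left inequality gives safety when $I_n\le1-\gamma^2$, which includes $n=1$. The right inequality shows that safety requires $\tau^2N_1^2/(1+2N_1)\le1-\gamma^2$. For $n\ge2$, this is $I_n\le K_n(1-\gamma^2)$ with

$$
K_n=N_2(1+2N_1)/N_1^2 .
$$

Since $N_2\le\beta N_1$ and $N_1\ge\beta$, we have $K_n\le1+2\beta\le3$. Summing the geometric series gives $K_n\to1$.

**The lower bound in (9).** In this part, sums without limits run over $1\le k\le n-1$. Let $g_k=g_{-k}=\oint z^k/f$, and define

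$$
P_0=\oint\frac{\operatorname{Re}p}f=\sum_{k=0}^{n-1}\beta^kg_k,\qquad P_1=\oint\frac{\operatorname{Re}(zp)}f=\sum_{k=1}^{n}\beta^{k-1}g_k,\qquad Z=\oint\frac{|p|^2}f .
$$

By (6), $\mu Z=1$. Integrating $f/f$ gives $P_0-\eta P_1=1+\mu Z=2$. Therefore

$$
\tau_n^2=\frac\kappa Z(P_0-\eta P_1)^2\ge\frac\kappa Z(1-\eta^2)(P_0^2-P_1^2),
$$

where the two sides differ by $\kappa(\eta P_0-P_1)^2/Z$. It remains to show that

$$
P_0^2-P_1^2\ge\frac Z{\kappa(1+N_2)}.\tag{10}
$$

We need two facts. For the first, use the inner product $\oint\operatorname{Re}(F\bar G)/f$ on real polynomials. Since $1/h$ is analytic on the closed disc, $h$ is orthogonal to $z,z^2,\dots$, and $\langle1,h\rangle=\langle h,h\rangle=1/\kappa$. Bessel's inequality for the constant 1, applied to the orthogonal pairs $(h,zp)$ and $(h,z^n)$, gives

$$
\frac1\kappa\le g_0-\frac{P_1^2}Z,\qquad \frac1\kappa\le g_0(1-\rho^2),\qquad\text{where }\rho=\frac{g_n}{g_0}.\tag{11}
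$$

For the second, recall that $f(1)>0$ and that the nonconstant coefficients of $f$ are nonpositive. So $f$ is a positive multiple of $1-\psi$, where $\psi$ is the Fourier series of a symmetric measure on $\mathbb Z$ with mass less than 1.

Expanding $1/(1-\psi)$ shows that $g_k$ is proportional to the expected number of visits to $k$ by a killed symmetric random walk started at 0. Thus $g_k\ge0$, and $\rho\in[0,1]$ is the probability of reaching $n$. Counting only the visits to $k$ made after reaching $n$ gives $g_k\ge\rho g_{n-k}$, that is,

$$
\Delta_k:=g_0g_k-g_ng_{n-k}\ge0 .
$$

Let $\Gamma=g_0^2-g_n^2+2\sum\Delta_k$. Expanding the definitions gives

$$
\begin{aligned}
P_0-\beta P_1&=g_0-\beta^ng_n,\\
P_0+\beta P_1&=g_0+\beta^ng_n+2\sum\beta^kg_k,\\
(1-\beta^2)Z&=(1-\beta^{2n})g_0+2\sum(\beta^k-\beta^{2n-k})g_k .
\end{aligned}
$$

Consequently,

$$
P_0^2-\beta^2P_1^2-(1-\beta^2)g_0Z=\beta^{2n}(g_0^2-g_n^2)+2\sum\beta^{2n-k}\Delta_k\ge\beta^{2n}\Gamma.\tag{12}
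$$

Next, $(1-\beta^2)(1+N_2)=1-\beta^{2n}$, so $Z/(1+N_2)=g_0+2\sum u_kg_k$, where

$$
u_k=\frac{\beta^k-\beta^{2n-k}}{1-\beta^{2n}}\ge0,\qquad u_k+u_{n-k}=\frac{\beta^k+\beta^{n-k}}{1+\beta^n}\le1 .
$$

We also have $g_0(1-\rho^2)g_k=\Delta_k+\rho\Delta_{n-k}$. The second inequality in (11) now gives

$$
\frac Z{\kappa(1+N_2)}\le g_0^2-g_n^2+2\sum(u_k+\rho u_{n-k})\Delta_k\le\Gamma.\tag{13}
$$

Combining (12), (13) and the first inequality in (11),

$$
P_0^2-P_1^2\ge(1-\beta^2)(g_0Z-P_1^2)+\beta^{2n}\Gamma\ge\frac Z\kappa\left(1-\beta^2+\frac{\beta^{2n}}{1+N_2}\right)=\frac Z{\kappa(1+N_2)} .
$$

This is (10).

**The upper bound in (9).** Since $\beta<1$, the polynomial $p$ has no zeros in the closed disc. Write $1/p=1-z\chi(z)$, with $\chi$ analytic there. On the circle,

$$
f/|p|^2=\operatorname{Re}[(1-\eta\bar z)/p]-\mu=\operatorname{Re}[1-\eta z-(z-\eta)\chi(z)]-\mu .
$$

For $0<r<1$, both $\log|p|$ and $\log|1-rz|$ average to zero. Jensen's inequality and the Poisson formula give

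$$
(1-r^2)\kappa\le\oint\frac f{|p|^2}\,\frac{1-r^2}{|1-rz|^2}=1-\eta r-(r-\eta)\chi(r)-\mu .
$$

The function $\chi(r)=\beta\,[1-(\beta r)^{n-1}/p(r)]$ is nonincreasing on $(0,1]$, so $\chi(r)\ge\chi(1)=\tilde\beta$. Choose $r=(\eta+\tilde\beta)/(1+\eta\tilde\beta)$, which lies in $[\eta,1)$. Then

$$
(1-r^2)\kappa+\mu\le1-\eta r-(r-\eta)\tilde\beta=(1+\eta\tilde\beta)(1-r^2).
$$

By the inequality of arithmetic and geometric means,

$$
4\mu\kappa\le(1+\eta\tilde\beta)^2(1-r^2)=(1-\eta^2)(1-\tilde\beta^2).\qquad\blacksquare
$$

### Proof of Corollary 1

Substituting $m_1=1-(1-\sigma)d_1$ and $v=(1-\sigma)^2(d_2-d_1^2)$ gives

$$
(1-\gamma^2)(1-\gamma^2m_2)-\gamma^4v=[1-\gamma^2+\gamma^2(1-\sigma)d_1]^2-\gamma^2(1-\sigma)^2d_2.\tag{14}
$$

So (3) holds exactly when (14) is nonnegative. If $v=0$, this is automatic, and $Q(\sigma)$ is safe for all $n$.

If $v>0$, then $I_n$ increases to $\gamma^4v/(1-\gamma^2m_2)$. When (14) is nonnegative, part 1 of Theorem 2 applies for all $n$. When it is negative, part 2 applies for all large $n$, because $K_n\to1$.

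Finally, if $\gamma=1$, $v>0$ and $n\ge2$, then $I_n>0=K_n(1-\gamma^2)$. $\blacksquare$

### Proof of Theorem 3

Part 1 follows from Theorem 1, Lemma 1 and Corollary 1.

For part 2, draw independent actions from $\nu$, with action 1 receiving the greedy probability. Let $D^2=\mathbb E(1+c)^2$. The left side of (14) equals $(1+\gamma^2m_1)^2-\gamma^2D^2$. Since (3) fails, we have $v>0$, and we can choose $r<1$ with $\gamma rD>1+\gamma^2m_1$. Define

$$
y_0=1,\qquad y_t=\frac{r(1+c_t)}D\,y_{t-1},\qquad x=(I-\beta U)y .
$$

Then $\mathbb Ey_t^2=r^{2t}$, so $y\in\mathcal H$.

Let $B_\infty$ be the form (7) with $p(U)$ replaced by $(I-\beta U)^{-1}$. It is continuous because $\beta<1$, and

$$
B_\infty(x)=\sum_t\mathbb E[(y_t-\gamma c_ty_{t-1})(y_t-\gamma y_{t-1})]=\|y\|^2(1-\gamma rD+\gamma^2m_1)<0 .
$$

Truncate $x$ at a time $H$ large enough to keep this negative, and build the task from $x$ as in Theorem 1. For $n\ge H$ we have $M=B_\infty(x)<0$.

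It remains to check that the assumed policy is $\epsilon$-greedy whenever $\theta<0$. At time 0 all actions tie, so action 1 is selected as greedy. For $1\le t<H$,

$$
x_t=y_{t-1}\,[\,r/D+(r/D-\gamma)c_t\,].
$$

This is strictly decreasing in $c_t$, because $y_{t-1}>0$ and $\gamma D>1$. Action 1 has the largest $c_t$, so it has the smallest feature and is greedy when $\theta<0$. By Lemma 1 the weight stays negative. The policy therefore never changes, and $\theta_k\to-\infty$. $\blacksquare$

### Proof of Theorem 4

Let the state be the last $n-1$ actions, initialized with independent draws from $\nu$, and let $\pi(a|s)=\nu_a$. Put $\xi_t=\nu_{A_t}-\sum_a\nu_a^2$. These variables are independent, with mean zero and variance $v_0>0$, and $c_t=m_1+(1-\sigma)\xi_t$. Use the feature

$$
x_t=1+\omega\sum_{j=1}^{n-1}\ell_j\,\xi_{t-j}.
$$

The expectation $\mathbb E[c_1\cdots c_k\xi_i]$ equals $(1-\sigma)v_0m_1^{k-1}$ if $1\le i\le k$, and it is zero otherwise. At $\zeta=1$, the right side of (4) is therefore

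$$
-\omega(1-\sigma)v_0\sum_{k=1}^{n-1}\ell_k\,m_1^{k-1}+O(\omega^2).
$$

Distinct values of $\sigma$ give distinct values of $m_1$. By polynomial interpolation, we can choose $\ell_1,\dots,\ell_{n-1}$ so that the sum equals $-1$ at the values labelled "converges" and $+1$ at those labelled "diverges".

Choose $\omega>0$ small, and then choose $\zeta<1$ close to 1. At each of the finitely many values of $\sigma$, $M$ then has the required sign, and Lemma 1 applies. $\blacksquare$
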